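\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\until}[1]{\{1,\dots,#1\}}

\title{On the Joint Effect of Drift, Breakpoints, and Best-Arm Switches in Multiarmed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $N$-armed stochastic bandit over $T$ rounds. Its mean rewards move by at most $\epsilon$ per round, except at $\Upsilon$ breakpoints, and its best arm switches $S$ times. Let $\tau(h)$ count the rounds in which the two best arms are within $h$ of each other. We design an algorithm that knows none of $\epsilon,\Upsilon,S,\tau$ and whose regret is, up to logarithmic factors, at most
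\[
\sqrt{N(1+\min\{S,\Upsilon\})T}+\sup_{0<h\le1}\min\Big\{h\tau(h),\ \sqrt{NS\tau(h)},\ \frac{N\epsilon\tau(h)}{h^2}\Big\}.
\]
This can be polynomially smaller than both the existing switch-based bounds and the existing gap-dependent bounds for known drift. Under a margin condition, we prove a lower bound that matches it up to logarithmic factors and an additive $\sqrt{NT}$.
\end{abstract}

\section{Introduction}

A decision-maker in a changing environment must decide how often to re-examine the options it has rejected. The non-stationary multiarmed bandit (MAB) problem is the basic model of this question. A policy selects one of $N$ arms in each of $T$ rounds, and its regret is the expected reward that it loses relative to the best arm of each round.

Wei and Srivastava~\cite{WS} analyzed two policies, LM-DSEE and SW-UCB\#, the second of which builds on~\cite{GM}. With $O(T^\nu)$ breakpoints and gaps bounded away from zero, both have regret $O(T^{(1+\nu)/2}\ln T)$. With drift $\epsilon=O(T^{-\kappa})$ per round and $\kappa<4/3$, the bound is $O(T^{1-\kappa/4}\ln T)$. The policies must be told the type of environment and the value of $\nu$ or $\kappa$.

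One line of later work removes this knowledge. Regret $\tilde O(\sqrt{N(\Upsilon+1)T})$ is attainable for an unknown number $\Upsilon$ of breakpoints~\cite{AGO}. The optimal rate for a variation budget~\cite{BGZ} is also attainable without tuning~\cite{CLLW,WL}, and it gives $\tilde O(\sqrt{NT}+(N\epsilon)^{1/3}T)$ under drift. The number of breakpoints can be replaced by the number $S$ of best-arm switches~\cite{AGL}, or by the number of significant shifts~\cite{SK}. The latter bound yields the minimax rates for H\"older classes~\cite{Suk}. Recently, adaptation to the number of switches was extended to oblivious adversarial rewards~\cite{Zhang}.

A second line of work assumes a known drift and exploits the gaps between arms, since an arm that is far behind needs a long time to catch up. Examples are contextual zooming~\cite{Sli}, the sliding-window analysis in~\cite{CP}, and the detectable-gap bound for two arms in~\cite{KG}. Gap-dependent bounds without knowledge of the drift are given in~\cite{Suk} for environments with no significant shift.

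The bounds of the first line allow for a switch at any time, even when slow drift rules it out. Those of the second line pay to resolve every near-tie, even when few near-ties end in a switch. We show that the two savings can be compounded. In an example with $\epsilon=T^{-1/2}$ and $S=T^{1/3}$, the bound of~\cite{WS} has exponent $7/8$, and the best bounds of both later lines have exponent $2/3$. Our exponent is $11/18$, and it is optimal for the corresponding class.

This paper makes three contributions. First, we develop the Audited Filter-and-Track (AFT) algorithm and prove the bound in the abstract (Theorem~\ref{thm:main}) as a consequence of a bound for arbitrary environments. Second, we give a test that stops an \emph{arbitrary} bandit algorithm once its regret becomes large (Theorem~\ref{thm:audit}). This test is what frees AFT from tuning. Third, we determine the minimax regret, up to logarithmic factors and an additive $\sqrt{NT}$, as a joint function of drift, breakpoints, switches, and margin exponent (Theorem~\ref{thm:lower}). Our gains are in the exponent of $T$. In the worst case over piecewise-stationary environments the exponent was already optimal, and there our logarithmic factors are larger than those of~\cite{WS,AGO}.

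Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:parts} analyzes its two components, which are combined in Section~\ref{sec:regret}. Section~\ref{sec:lower} contains the lower bound, Section~\ref{sec:example} the example, and Section~\ref{sec:conclusions} some open questions.

\section{Background \& Problem Description}\label{sec:background}

This section introduces the model and the three standard results that the proofs use.

\subsection{The non-stationary stochastic MAB problem}

Let $T\ge N\ge2$. The reward vectors $(r_1(t),\dots,r_N(t))\in[0,1]^N$ are independent across rounds $t\in\until T$. Their distributions are fixed in advance and have means $\mu(t)=(\mu_1(t),\dots,\mu_N(t))$. The policy selects $j_t$ and observes only $r_{j_t}(t)$. Let $j_t^*$ be the best arm, with ties broken by the smallest index, and define
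\[
\Delta_j(t)=\mu_{j^*_t}(t)-\mu_j(t),\qquad R(T)=\E\sum_{t=1}^T\Delta_{j_t}(t).
\]
The \emph{gap}, the \emph{gap profile}, and the number of \emph{switches} are
\[
\Delta(t)=\min_{j\ne j^*_t}\Delta_j(t),\qquad \tau(h)=|\{t:\Delta(t)\le h\}|,\qquad S=|\{t<T:j^*_{t+1}\ne j^*_t\}|.
\]

\noindent\bit{Environment with drift and breakpoints:} An environment is of \emph{type} $(\epsilon,\Upsilon)$ if $\|\mu(t+1)-\mu(t)\|_\infty\le\epsilon$ for all but at most $\Upsilon$ steps, which we call breakpoints. The abruptly-changing environments of~\cite{WS} have $\epsilon=0$, and the slowly-varying ones have $\Upsilon=0$.

\noindent\bit{Arbitrary environment:} An interval of rounds is \emph{$h$-calm} if $\|\mu(t)-\mu(t')\|_\infty\le h/32$ for all $t,t'$ in it. Let $M(h,w)$ be the largest number of disjoint intervals, each of at most $w$ rounds, that are not $h$-calm. For an arm sequence $u=(u_1,\dots,u_T)$, let $\sigma(u)$ be its number of constant pieces, and let $e(u)=\sum_t\Delta_{u_t}(t)$.

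We write $\lesssim$ for an inequality up to an absolute constant, and we set
\[
L=\lceil\log_2T\rceil+1,\qquad \ell=\lceil\log_2N\rceil,\qquad K=\lceil\tfrac12\log_2T\rceil,\qquad h_i=2^{1-i}\quad(0\le i\le K).
\]
Note that $L\ge2$, that $\ell,K\le L$, and that $\exp(-4L)\le(2T)^{-4}$.

\subsection{Tracking and concentration bounds}

Run Exp3.S~\cite{ACFS} with parameters $\alpha=1/T$ and $\gamma\in(0,1]$ on $n\le T$ rounds of fixed rewards in $[0,1]$. By~\cite[Theorem 8.1]{ACFS}, its expected regret against any arm sequence with at most $\sigma$ constant pieces is at most
\begin{equation}\label{eq:exp3s}
\frac{N(\sigma\ln(N/\alpha)+\mathrm{e}\alpha n)}{\gamma}+(\mathrm{e}-1)\gamma n\le\frac{3N\sigma L}{\gamma}+2\gamma n .
\end{equation}

Suppose that an arm is sampled in up to $n$ rounds, each selected before its reward is seen. By the Azuma--Hoeffding inequality, the probability that $n$ samples are taken and their average differs by more than $\delta$ from the average of their means is at most $2\exp(-2n\delta^2)$.

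Finally, let a martingale start at zero, have increments bounded by $c$, and have conditional variances that sum to at most $v$. By Freedman's inequality~\cite{Fre}, its absolute value ever exceeds $x$ with probability at most $2\exp(-x^2/(2v+2cx/3))$.

\section{The Audited Filter-and-Track Algorithm}\label{sec:algorithm}

AFT runs a sequence of \emph{trials}. In each round of a trial, a \emph{learner} proposes an arm $a_t$. An independent fair coin then decides whether the round is a \emph{learning round}. In a learning round, $a_t$ is played and the learner sees the reward. The other rounds are used by an \emph{audit}, whose observations are hidden from the learner. The trial ends when the audit raises an alarm.

\subsection{The filter-and-track learner}

The learner $\mathrm{FT}(b,k)$ has a budget $b>0$ and a depth $k\in\{0,\dots,K\}$. Levels $0,\dots,k-1$ are filters, and level $k$ is a tracker. The filters settle the rounds in which one arm is clearly best, so the tracker pays for switches only on the remaining rounds.

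Filter $i$ divides time into consecutive epochs of $w$ rounds, whether or not it is called in them. It starts with $w=1$. At the end of an epoch, it doubles $w$ if it has taken more than $b/h_i$ samples in total with the current value of $w$. It then discards its reward estimates. Let $n_i=2^{11}L/h_i^2$.

In each round, level $0$ is called with the set of all arms. When called with a set $\mathcal A$, filter $i$ acts as follows.
\begin{enumerate}
\item If some arm of $\mathcal A$ has fewer than $n_i$ samples in the filter's current epoch, it proposes the smallest such arm. In a learning round, the reward becomes a sample of this filter.
\item Otherwise, it keeps the arms of $\mathcal A$ whose sample mean is within $h_i/8$ of the largest sample mean in $\mathcal A$. If one arm remains, it proposes that arm and ignores the reward. If several remain, it calls level $i+1$ with them.
\end{enumerate}

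The tracker ignores the set that it receives and proposes a draw from Exp3.S on all $N$ arms. It is updated only in learning rounds in which it is called. These rounds are grouped into stages of $1,2,4,\dots$ rounds. The stage of length $2^z$ uses a fresh copy of Exp3.S with $\alpha=1/T$ and $\gamma=\min\{1,b/2^z\}$.

Re-estimation in every epoch is taken from LM-DSEE~\cite{WS}. The cascade of elimination levels follows~\cite{Auer,PR}.

\subsection{The audit}

Label the arms by distinct strings of $\ell$ bits. For $0\le s<L$, set
\[
D=\ell L,\quad p=\frac1{4DN},\quad m=\frac Lp,\quad \theta_s=8L\,2^{s/2},\quad \Theta_s=\frac{\theta_s}{p}=8m\,2^{s/2},\quad B=48DL^2b .
\]
For each position $g\in\until\ell$ and value $v\in\{0,1\}$, list the rounds of the trial in which bit $g$ of $a_t$ equals $v$. For each $s$, cut this list into consecutive \emph{blocks of order $s$}, each with $2^sm$ rounds; the last one may be incomplete. Every round thus belongs to exactly one block for each of the $D$ pairs $(g,s)$.

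When a block of order $s$ with $2^sm\le T$ begins, it is \emph{selected} independently with probability $\Theta_s/B$. Larger blocks are never selected. We will always have $b\ge\sqrt{NT}$, so $\Theta_s\le8\sqrt{mT}\le B$ for these orders. A selected block keeps a score for each arm, initially zero. An arm is \emph{live} in the block while its score is at least $-2\theta_s$.

In a round that is not a learning round, the audit draws a pair $(g,s)$, an arm $j$, and a sign, all uniformly. Including the fair coin, each outcome has probability $p$. Suppose that the $(g,s)$-block of this round is selected and that $j$ is live in it. For the sign $+$, the audit plays $j$ and adds the reward to the score of $j$. For the sign $-$, it plays $a_t$ and subtracts the reward from the score of $j$. In all other cases it plays $a_t$ and records nothing. An \emph{alarm} is raised as soon as a score in a block of order $s$ exceeds $2\theta_s$.

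Randomly timed checks, and their use at many scales, come from~\cite{KA,AGO,CLLW,WL,SK}. In~\cite{Zhang}, a tuning parameter is doubled when random subroutines outperform a main learner. Splitting the rounds according to the proposed arm is familiar from swap regret~\cite{BM}. We split by the bits of the proposal. Then the rounds in which the learner disagrees with a given arm are covered by $\ell$ lists that contain no round of agreement.

\subsection{The complete algorithm}

AFT works in phases $y=0,1,2,\dots$, with budget $b=2^y\sqrt{NT}$ in phase $y$. In each phase it runs one trial of $\mathrm{FT}(b,k)$ for each of $k=0,\dots,K$ in turn. Each trial starts from scratch, with fresh randomness, in the round after the previous alarm. The only inputs are $N$ and $T$.

\section{Analysis of the Learner and the Audit}\label{sec:parts}

In this section we study one trial, conditionally on the history before its first round $t_0$. We let $a_{t_0},\dots,a_T$ be the proposals that the learner would make if it were never stopped. They depend only on the reward vectors, the fair coins, and the learner's own randomness. In particular, they are independent of the selection of blocks. For a set $J$ of rounds, write $G(J)=\sum_{t\in J}\Delta_{a_t}(t)$, and let $G_{\rm all}=G(\{t_0,\dots,T\})$.

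\subsection{The learner with a sufficient budget}

Fix a depth $k$, an arm sequence $u$ with $\sigma=\sigma(u)$, and positive integers $w_0,\dots,w_{k-1}$. Define
\begin{equation}\label{eq:psi}
\Psi=e(u)+\sqrt{N\sigma\tau(h_k)}+\frac{N\sigma}{h_k}+\max_{0\le i<k}\Big\{\frac{N\tau(h_i)}{h_iw_i}+h_iw_iM(h_i,w_i)\Big\},
\end{equation}
where the maximum is zero if $k=0$. Note that $\Psi\ge N/h_i\ge1$ for all $i\le k$.

\begin{theorem}[\bit{Regret of the proposals}]\label{thm:learner}
If $b\ge2^{13}L\Psi$, then $\mathrm{FT}(b,k)$ satisfies $\E G_{\rm all}\le6L^2b$.
\end{theorem}

\begin{proof}
The coin of round $t$ is independent of $a_t$. It therefore suffices to bound the expected regret in learning rounds by $3L^2b$.

Let $\mathcal E$ be the event that, for every filter $i$, arm, and epoch in which the arm receives $n_i$ samples, the sample mean is within $h_i/32$ of the average of the corresponding true means. An epoch has at most $T$ possible starting rounds. Hence $\Prob(\mathcal E^c)\le2KNT\exp(-4L)\le1/(8T)$. The first three steps below are carried out on $\mathcal E$.

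\emph{Sound calls.} Call an epoch of filter $i$ calm if it is $h_i$-calm. A call to level $i$ in round $t$ is \emph{sound} if its set contains $j^*_t$ and all its arms have $\Delta_j(t)\le h_i/2$. Calls to level $0$ are sound.

Suppose that filter $i$ executes step 2 on a sound call in a calm epoch. Each sample mean that it uses is then within $h_i/16$ of the current true mean. Therefore $j^*_t$ is kept, and each kept arm has $\Delta_j(t)\le h_i/4=h_{i+1}/2$. By induction, a call to level $i$ is sound whenever the current epochs of all earlier levels are calm. Every call contains at least two arms, so a sound call implies $\Delta(t)\le h_i/2$.

\emph{Epoch lengths.} Let $W_i$ be the largest power of two not exceeding $w_i$. We show by induction on $i$ that filter $i$ never uses a length above $W_i$. For every filter $i'$, the non-calm epochs of length at most $W_{i'}$ cover at most
\begin{equation}\label{eq:noncalm}
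w_{i'}M(h_{i'},w_{i'})\le\Psi/h_{i'}
\end{equation}
rounds. Consider the samples that filter $i$ takes while $w=W_i$. By the induction hypothesis and~\eqref{eq:noncalm}, at most $\sum_{i'\le i}\Psi/h_{i'}\le2\Psi/h_i$ of them fall in a non-calm epoch of some filter $i'\le i$.

The others are taken on sound calls in calm epochs. Throughout such an epoch, $\Delta(t)\le h_i/2+h_i/16\le h_i$. There are thus at most $\tau(h_i)/W_i+1$ such epochs, allowing for one cut short by the horizon. Each supplies at most $Nn_i$ samples. The total is at most
\[
\frac{2\Psi}{h_i}+\frac{2^{11}L}{h_i}\Big(\frac{N\tau(h_i)}{h_iW_i}+\frac N{h_i}\Big)\le\frac{(2+3\cdot2^{11}L)\Psi}{h_i}\le\frac b{h_i}.
\]
So the length $W_i$ is never doubled, and~\eqref{eq:noncalm} accounts for all non-calm epochs.

\emph{Proposals of the filters.} Filter $i$ uses at most $L$ lengths, and it takes at most $b/h_i+Nn_i\le2b/h_i$ samples with each. Consider a learning round in which a filter makes the proposal. If no called filter samples or is in a non-calm epoch, the proposal is $j^*_t$. Otherwise, let $i$ be the first called filter that samples or is in a non-calm epoch. Its call is sound and contains the proposal, so the regret is at most $h_i/2$. These rounds therefore contribute at most
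\[
\sum_{i<k}\frac{h_i}2\Big(\frac{2Lb}{h_i}+\frac\Psi{h_i}\Big)\le K(Lb+\Psi/2)
\]
on $\mathcal E$. Their expected contribution on $\mathcal E^c$ is at most $1/8$.

\emph{Proposals of the tracker.} Let $Q$ be the number of learning rounds in which the tracker is called. On $\mathcal E$, soundness and~\eqref{eq:noncalm} give $Q\le\tau(h_k)+\Psi/h_k$. Thus
\[
N\sigma\,\E Q\le N\sigma\big(\tau(h_k)+\Psi/h_k+1/8\big)\le3\Psi^2 .
\]
Given all reward vectors and coins, these $Q$ rounds are fixed, because the tracker does not influence the filters. We may therefore apply~\eqref{eq:exp3s} to each stage. A stage of nominal length $2^z$ has regret at most $2b+3N\sigma L2^z/b$ against $u$; this is trivial if $2^z\le b$. At most $L$ stages begin, and their nominal lengths sum to at most $2Q$.

The call, the coin, and the proposal of a round are independent of that round's reward vector. On taking expectations, rewards may thus be replaced by means. The tracker contributes at most
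\[
e(u)+2Lb+18L\Psi^2/b\le2Lb+2\Psi .
\]
Finally, $K(Lb+\Psi/2)+1/8+2Lb+2\Psi\le3L^2b$.
\end{proof}

\subsection{The audit of an arbitrary learner}

The next theorem makes no assumption on the drift or on how the learner works.

\begin{theorem}[\bit{Guarantees of the audit}]\label{thm:audit}
Consider a trial with any learner and $b\ge\sqrt{NT}$.
\begin{enumerate}
\item[(i)] The probability of an alarm is at most $\E G_{\rm all}/(48L^2b)+1/64$.
\item[(ii)] For every $h>0$ and every arm sequence $u$, with $\sigma=\sigma(u)$, the expected regret of the arms played during the trial is
\[
\lesssim\ell L^3b+\ell^3L^2\Big(e(u)+\sqrt{N\sigma\tau(h)}+\frac{N\sigma}h\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Theta(J)=\Theta_s$ for a block $J$ of order $s$.

\emph{Concentration.} Let round $t$ belong to a selected block of order $s$ in which $j$ is live. Condition on the past, on $a_t$, and on the selections made so far. The increment of the score of $j$ then has mean $p(\mu_j(t)-\mu_{a_t}(t))$ and second moment at most $2p$. Let $\mathcal F$ be the event that every score stays within the corresponding $\theta_s$ of the sum of its conditional mean increments.

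Freedman's inequality, with $c=2$ and $v=2p\,2^sm=2^{s+1}L$, bounds the failure probability for one score by $2\exp(-4L)$. A score is identified by $(g,s)$, an arm, and the first round of its block. Scores exist only if $m\le T$, in which case $DN\le T/8$. Hence $\Prob(\mathcal F^c)\le1/(64T^2)$.

\emph{Proof of (i).} On $\mathcal F$, an alarm in a block $J$ implies that $\sum_t(\mu_j(t)-\mu_{a_t}(t))>\Theta(J)$ over an initial part of $J$, for some $j$. Hence $G(J)>\Theta(J)$. Given the proposals, the probability that some such block is selected is at most
\[
\sum_{J:\,G(J)>\Theta(J)}\frac{\Theta(J)}B\le\sum_J\frac{G(J)}B=\frac{DG_{\rm all}}B .
\]
This proves (i). We prove (ii) in four steps.

\emph{Cost of the audit's plays.} In each round, the conditional mean of $\mu_{a_t}(t)-\mu_{j_t}(t)$ equals minus the conditional mean of the total increment of all scores. So the expected excess of the regret of the played arms over that of the proposals is minus the expected sum of the final scores. A score never falls below $-2\theta_s-1\ge-3\theta_s$. For each $(g,s)$ with $2^sm\le T$, at most $3T/(2^sm)$ blocks begin. Since $\Theta_s\theta_s=64Lm2^s$, the expected excess is at most
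\begin{equation}\label{eq:auditcost}
\sum_{(g,s)}\frac{3T}{2^sm}\cdot\frac{\Theta_s}B\cdot3N\theta_s\le\frac{576DLNT}B\le6b .
\end{equation}

\emph{Blocks that would raise an alarm.} Let $\mathcal T$ consist of all rounds of the trial except the last, and write $e(J)=\sum_{t\in J}\Delta_{u_t}(t)$. A complete block $J$ is \emph{heavy} if $G(J)>4\Theta(J)$. It is \emph{exposed} if, in addition, $u$ is constant on $J$ and $e(J)\le\Theta(J)$. Let $V$ be the sum of $\Theta(J)$ over the exposed blocks contained in $\mathcal T$.

Suppose that $\mathcal F$ holds and that an exposed block $J\subseteq\mathcal T$ of order $s$ is selected. Let $j$ be the value of $u$ on $J$. Every initial sum of $\mu_j(t)-\mu_{a_t}(t)$ over $J$ is at least $-e(J)\ge-\Theta_s$, so $j$ stays live. Its final score is at least $p(G(J)-e(J))-\theta_s>2\theta_s$. This gives an alarm in $\mathcal T$, which is impossible.

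Now condition on the proposals and order all exposed blocks by their last rounds. Let $q_1,q_2,\dots$ be their selection probabilities. On $\mathcal F$, the blocks counted in $V$ precede the first selected block in this order. Therefore
\begin{equation}\label{eq:V}
\E[V\mathbf 1_{\mathcal F}]\le B\,\E\sum_iq_i\prod_{i'<i}(1-q_{i'})\le B .
\end{equation}

\emph{A covering bound.} Blocks of order $0$ are not heavy, because $m<\Theta_0$. Start from a complete block $J$ and repeatedly halve every heavy block. This partitions $J$ into non-heavy blocks, each of which is $J$ itself or half of a heavy block. Since $8\Theta_{s-1}\le6\Theta_s$,
\begin{equation}\label{eq:tree}
G(J)\le4\Theta(J)+6\sum_{J'\subseteq J\text{ heavy}}\Theta(J'),
\end{equation}
where $J'$ ranges over blocks of the same list.

Split $\mathcal T$ into at most $\sigma$ intervals $I$ on which $u$ is constant. Let $I_g$ be the set of rounds of $I$ in which $a_t$ and $u_t$ differ in bit $g$. Then $G(I)\le e(I)+\sum_gG(I_g)$. Each $I_g$ is a contiguous part of one list. It is therefore a disjoint union of complete blocks, at most two of each order, and at most $\min\{2m,|I_g|\}$ further rounds.

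Apply~\eqref{eq:tree} to these blocks. The terms $4\Theta(J)=32\sqrt{m|J|}$ are dominated by a geometric series. Together with the further rounds, they contribute $O(\sqrt{m|I_g|})$. A heavy block in $I_g$ is either exposed or satisfies $\Theta(J')<e(J')$, and the sum of $e(J')$ over all blocks is at most $De(u)$. Let $d=|\{t\in\mathcal T:a_t\ne u_t\}|$. For each $g$ we have $\sum_I|I_g|\le d$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cover}
G(\mathcal T)\le7De(u)+6V+C\ell\sqrt{m\sigma d}
\end{equation}
for an absolute constant $C$.

\emph{Disagreements.} We finish with a self-bounding argument of the kind used in~\cite{ZS}. If $a_t\ne u_t$ and $\Delta(t)>h$, then $\Delta_{a_t}(t)+\Delta_{u_t}(t)>h$. Hence $d\le\tau(h)+(G(\mathcal T)+e(u))/h$, and
\[
C\ell\sqrt{m\sigma d}\le C\ell\sqrt{m\sigma\tau(h)}+\frac{G(\mathcal T)+e(u)}2+\frac{C^2\ell^2m\sigma}{2h}.
\]
Substitute this into~\eqref{eq:cover} and use $m=4\ell L^2N$ to obtain
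\[
G(\mathcal T)\lesssim V+\ell^3L^2\big(e(u)+\sqrt{N\sigma\tau(h)}+N\sigma/h\big).
\]
On $\mathcal F$ we use this bound with~\eqref{eq:V}, and on $\mathcal F^c$ we use $G(\mathcal T)\le T$. Adding the last round and~\eqref{eq:auditcost} proves (ii).
\end{proof}

\section{Analysis of the AFT Algorithm}\label{sec:regret}

We first combine the two preceding theorems, and then specialize the result to environments of type $(\epsilon,\Upsilon)$.

\subsection{AFT in an arbitrary environment}

\begin{theorem}[\bit{AFT in an arbitrary environment}]\label{thm:general}
For every environment and every choice of $k,u,w_0,\dots,w_{k-1}$ in~\eqref{eq:psi},
\[
R^{\rm AFT}(T)\lesssim\ell^2L^5\big(\sqrt{NT}+\Psi\big).
\]
\end{theorem}

\begin{proof}
We may assume $\Psi\le T$. Let $y^*$ be the smallest $y\ge0$ with $2^y\sqrt{NT}\ge2^{13}L\Psi$. Then $y^*\lesssim L$ and $2^{y^*}\sqrt{NT}\lesssim\sqrt{NT}+L\Psi$.

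In a phase $y\ge y^*$, Theorems~\ref{thm:learner} and~\ref{thm:audit}(i) show that the trial of depth $k$ raises an alarm with conditional probability at most $1/8+1/64\le1/4$. So phase $y^*+i$ begins with probability at most $4^{-i}$.

Apply Theorem~\ref{thm:audit}(ii), with the given $u$ and $h=h_k$, to every trial, whatever its depth. A trial in phase $y$ has conditional expected regret $\lesssim\ell L^32^y\sqrt{NT}+\ell^3L^2\Psi$. Each phase has at most $K+1$ trials, so
\[
R^{\rm AFT}(T)\lesssim L\Big(\ell L^3\big(\sqrt{NT}+L\Psi\big)+(y^*+1)\ell^3L^2\Psi\Big).
\]
The claim follows because $\ell\le L$.
\end{proof}

\begin{remark}[\bit{Depth zero}]
Taking $k=0$ gives regret $\tilde O(e(u)+\sqrt{N\sigma(u)T})$ for every $u$. In each significant phase of~\cite{SK}, some arm has regret $O(\sqrt{Nn})$, where $n$ is the length of the phase. Following these arms recovers the bound $\tilde O(\sqrt{N(\tilde S+1)T})$ for $\tilde S$ significant shifts. We do not claim the refinement in~\cite{SK} for phases of unequal length.
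\end{remark}

\subsection{AFT in abruptly-changing and slowly-varying environments}

The following is our main result. It holds simultaneously for every type to which the environment belongs.

\begin{theorem}[\bit{AFT under drift and breakpoints}]\label{thm:main}
For every environment of type $(\epsilon,\Upsilon)$ with $S$ switches and gap profile $\tau$,
\[
R^{\rm AFT}(T)\lesssim\ell^2L^5\Big(\sqrt{N(1+\min\{S,\Upsilon\})T}+\Phi\Big),
\]
where
\[
\Phi=\sup_{0<h\le1}\min\Big\{h\tau(h),\ \sqrt{NS\tau(h)},\ \frac{N\epsilon\tau(h)}{h^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\rho=2\sqrt{N(1+\min\{S,\Upsilon\})T}+\Phi$. We may assume $\rho<T$. By Theorem~\ref{thm:general}, it suffices to find a choice with $\Psi\lesssim\rho$. If $S\le\Upsilon$, take $k=0$ and $u_t=j^*_t$. Since $N(S+1)\le T$, this gives $\Psi\le\rho$.

Suppose now that $S>\Upsilon$, so that $\rho^2\ge4N(1+\Upsilon)T$. Let $k$ be the first index with
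\[
\min\big\{h_k\tau(h_k),\ \sqrt{NS\tau(h_k)}\big\}\le\rho .
\]
It exists because $h_KT\le2\sqrt T\le\rho$. We have
\begin{equation}\label{eq:third}
N\epsilon\tau(h_i)/h_i^2\le\rho\qquad\text{for all }i<k.
\end{equation}
For $i\ge1$, this follows from $\Phi\le\rho$. For $i=0<k$, both $T$ and $\sqrt{NST}$ exceed $\rho$, so taking $h=1$ in $\Phi$ gives $N\epsilon T\le\rho$.

For $i<k$, set
\[
w_i=\Big\lceil\min\Big\{\frac{h_i}{32\epsilon},\ \frac{\rho}{h_i(1+\Upsilon)}\Big\}\Big\rceil,
\]
where the first entry is infinite if $\epsilon=0$. An interval of at most $w_i$ rounds without a breakpoint is $h_i$-calm. Hence $M(h_i,w_i)\le\Upsilon$, and $M(h_i,w_i)=0$ if $w_i=1$. It follows that $h_iw_iM(h_i,w_i)\le2\rho$. By~\eqref{eq:third},
\[
\frac{N\tau(h_i)}{h_iw_i}\le\frac{32N\epsilon\tau(h_i)}{h_i^2}+\frac{N(1+\Upsilon)T}\rho\le33\rho .
\]
It remains to choose $u$. Write $h=h_k$.

\emph{Case 1: $h\tau(h)>\rho$.} Then $NS\tau(h)\le\rho^2$. Take $u_t=j^*_t$, so that $e(u)=0$ and $\sigma=S+1\le2S$. We obtain $\sqrt{N\sigma\tau(h)}\le\sqrt2\rho$ and $N\sigma/h\le2\rho^2/(h\tau(h))\le2\rho$.

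\emph{Case 2: $h\tau(h)\le\rho$.} Since $\rho<T$, we have $h\le1/2$. The minimality of $k$ and~\eqref{eq:third} give
\begin{equation}\label{eq:previous}
\frac{N\epsilon\tau(2h)}{4h^2}\le\rho<2h\tau(2h).
\end{equation}
In particular, $\epsilon<4h^3$. As $h=1/2$ or $h\le1/4$, this implies $\min\{1,h+2\epsilon\}\le2h$.

Let $u_1=j^*_1$. For $t>1$, let $u_t=u_{t-1}$ unless $\Delta_{u_{t-1}}(t)>h$, in which case $u_t=j^*_t$. Then $e(u)\le h\tau(h)\le\rho$.

Consider a piece of $u$ with arm $j$ that starts in round $t'$, and suppose that the next piece starts in round $t''$ with no breakpoint in between. From $t'$ to $t''$, the quantity $\Delta_j$ rises from zero to above $h$ in steps of at most $2\epsilon$, and it never exceeds $2h$. So at least $h/(2\epsilon)$ rounds in $(t',t'']$ have $0<\Delta_j(t)\le2h$, and each of them is counted in $\tau(2h)$. If $\epsilon=0$, there is no such piece. Consequently $\sigma\le1+\Upsilon+2\epsilon\tau(2h)/h$, and~\eqref{eq:previous} gives
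\[
\frac{N\sigma}h\le\frac{\rho^2}{4Th}+8\rho\le9\rho,\qquad \sqrt{N\sigma\tau(h)}=\sqrt{\frac{N\sigma}h\cdot h\tau(h)}\le3\rho .
\]
In both cases $\Psi\lesssim\rho$.
\end{proof}

\begin{remark}[\bit{The two environments of~\cite{WS}}]
Let $N$ be fixed. If $\epsilon=0$ and $\Upsilon=O(T^\nu)$, then $\Phi=0$ and the regret is $\tilde O(T^{(1+\nu)/2})$, with no assumption on the gaps. The first and third terms of $\Phi$ always give $\Phi\le(N\epsilon)^{1/3}T$. So if $\Upsilon=0$ and $\epsilon=O(T^{-\kappa})$, the regret is $\tilde O(\sqrt T+T^{1-\kappa/3})$. These two exponents were known. The further gain comes from taking the minimum of the three terms separately at each scale $h$.
\end{remark}

\begin{remark}[\bit{Unknown horizon}]
Restart AFT with horizons $N,N,2N,4N,\dots$. At most $L$ runs begin by time $T$, and each has horizon at most $T$. For the analysis, complete the last run with the constant mean vector $(1,0,\dots,0)$. This adds at most one breakpoint and one switch, and no round with gap below $1$. Theorem~\ref{thm:main} thus holds without knowledge of $T$, with $L^6$ in place of $L^5$.
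\end{remark}

\begin{remark}[\bit{Randomization is necessary}]
The policies of~\cite{WS} are deterministic, and no deterministic policy satisfies Theorem~\ref{thm:main}. On two arms with constant rewards $1/2$ and $0$, such a policy would play arm $2$ in a fixed set of $\tilde O(\sqrt T)$ rounds. Let arm $2$ pay $1$ in all other rounds. The policy's observations are unchanged and its regret is $T/2$. But $\Upsilon=\tilde O(\sqrt T)$, so the theorem would give $\tilde O(T^{3/4})$.
\end{remark}

\section{Optimality under a Margin Condition}\label{sec:lower}

We now restrict the time spent near a tie, as in~\cite{CP,PR}. For $\beta\in[0,2]$ and $\epsilon\in[1/T,1]$, let $\mathcal C(\epsilon,\Upsilon,S,\beta)$ be the class of environments of type $(\epsilon,\Upsilon)$ that have at most $S$ switches and satisfy
\[
\tau(h)\le16Th^\beta\qquad\text{for all }h\in[\epsilon,1].
\]
Put $S_\epsilon=\min\{S,T\epsilon^\beta\}$, and define
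\[
\Phi_\beta=\max_{0<h\le1}\min\big\{Th^{1+\beta},\ \sqrt{NS_\epsilon Th^\beta},\ N\epsilon Th^{\beta-2}\big\},\qquad
\rho^*=\sqrt{N\min\{S,\Upsilon\}T}+\Phi_\beta .
\]
The first two terms in $\Phi_\beta$ are nondecreasing in $h$, and the third is nonincreasing. For $N\epsilon\le1$ and $S\ge1$, balancing each of the first two against the third gives
\begin{equation}\label{eq:closed}
\Phi_\beta=\min\Big\{T(N\epsilon)^{\frac{1+\beta}3},\ \sqrt{NS_\epsilon T}\,\min\Big\{1,\frac{N\epsilon^2T}{S_\epsilon}\Big\}^{\frac\beta{8-2\beta}}\Big\}.
\end{equation}

\begin{theorem}[\bit{Minimax regret}]\label{thm:lower}
On every environment in $\mathcal C(\epsilon,\Upsilon,S,\beta)$, AFT has regret $\lesssim\ell^2L^5(\sqrt{NT}+\rho^*)$. Conversely, suppose that $200\sqrt{NT}\le\rho^*\le T$. Then every policy, even one that knows $\epsilon,\Upsilon,S,\beta$, has regret at least $2^{-19}\rho^*$ on some environment in this class.
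\end{theorem}

\begin{proof}
\emph{Upper bound.} If the best arm switches between rounds $t$ and $t+1$ without a breakpoint, then $\Delta(t)+\Delta(t+1)\le2\epsilon$. There are at most $2\tau(\epsilon)\le32T\epsilon^\beta$ such switches. The total number of switches is thus at most $\min\{S,\Upsilon\}+32S_\epsilon$.

Scales $h<\epsilon$ may be omitted from $\Phi$. Indeed, the first two terms are nondecreasing, and at $h=\epsilon$ the third is at least the first. For $h\ge\epsilon$, use $\tau(h)\le\min\{T,16Th^\beta\}$. This gives $\Phi\lesssim\rho^*$, and Theorem~\ref{thm:main} applies.

\emph{A family of environments.} We hide a change in one of many time slots, following the idea of~\cite{GM}. Suppose that $h\in(0,1]$, $\tau_0\in(0,T]$, and $\sqrt{32N\tau_0}\le\rho_0\le h\tau_0$. Set
\[
d=\Big\lceil\frac{8N\tau_0}{\rho_0h}\Big\rceil\ge16,\qquad P=\Big\lceil\frac{h\tau_0}{\rho_0}\Big\rceil,\qquad J=\Big\lfloor\frac{\tau_0}{Pd}\Big\rfloor .
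\]
Since $8N\tau_0^2/\rho_0^2\le Pd\le32N\tau_0^2/\rho_0^2$, we have $J\ge1$ and
\begin{equation}\label{eq:J}
\frac{\rho_0^2}{64N\tau_0}\le J\le\frac{\rho_0^2}{8N\tau_0}.
\end{equation}

Divide the first $JPd$ rounds into $J$ periods, each with $P$ slots of $d$ rounds. Rewards are Bernoulli. By default, arm $1$ has mean $1/2$ and the others have mean $1/2-h/4$. Let $f:\until d\to[0,h/2]$ equal $h/2$ on at least $d/2$ points, which we call the plateau. Independently in each period, with probability $1/2$ nothing changes. Otherwise, an arm $j\ne1$ and a slot $q$ are drawn uniformly, and $f$ is added to the mean of $j$ during slot $q$.

Condition on the history before a period. Let $n_{jq}$ be the expected number of plays of $j$ in slot $q$ when nothing changes, and let $\bar n$ be its average over the $(N-1)P$ pairs. If $\bar n>\min\{d/8,1/(16h^2)\}$, the regret of the unchanged period is
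\[
\tfrac h4(N-1)P\bar n\ge\tfrac1{128}\min\{hd,NP/h\}.
\]

Suppose instead that $\bar n\le\min\{d/8,1/(16h^2)\}$. The Kullback--Leibler divergence from the unchanged period to alternative $(j,q)$ is at most $4h^2n_{jq}/3$. By Pinsker's inequality, under this alternative the expected fraction of the plateau in which $j$ is played is at most $2n_{jq}/d+h\sqrt{n_{jq}}$. The average of this bound over $(j,q)$ is at most $1/2$. Each missed plateau round costs at least $h/4$, so the average regret under the alternatives is at least $hd/16$.

In either case the period contributes at least $\min\{hd,NP/h\}/256\ge N\tau_0/(256\rho_0)$. By~\eqref{eq:J}, some environment in the family has regret at least $2^{-14}\rho_0$. It remains to place the family inside the class with $\rho_0\ge\rho^*/32$. This inequality also ensures $\rho_0\ge\sqrt{32N\tau_0}$.

\emph{Case 1: $\sqrt{N\min\{S,\Upsilon\}T}\ge\rho^*/2$.} Take $h=1$, $\tau_0=T$, and $\rho_0=\sqrt{N\min\{S,\Upsilon\}T}$. Let $f(i)=1/2$ for $i<d$ and $f(d)=0$, and use the default means after the last period. The numbers of breakpoints and switches are at most $2J\le\min\{S,\Upsilon\}$. The gap is always $1/4$, so the margin condition holds.

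\emph{Case 2: $\Phi_\beta\ge\rho^*/2$.} Let $h$ attain the maximum in $\Phi_\beta$, and take
\[
\tau_0=T(h/4)^\beta,\qquad \rho_0=\min\big\{h\tau_0,\ \sqrt{NS_\epsilon\tau_0},\ N\epsilon\tau_0/h^2\big\}\ge\Phi_\beta/16 .
\]
Then $d\ge8h/\epsilon$. Let $f(i)=\min\{\epsilon i,\epsilon(d-i),h/2\}$. At most $h/\epsilon+1\le d/2$ points lie outside its plateau. After the last period, raise the mean of arm $1$ at speed $\epsilon$ until the gap is $1/4$. There are no breakpoints, and there are at most $2J\le S_\epsilon$ switches.

We check the margin condition at $x\in[\epsilon,1]$. It is trivial for $x\ge1/4$. Note that
\begin{equation}\label{eq:endpoint}
Jh/(4\epsilon)\le Jd\le T(h/4)^\beta .
\end{equation}
If $x<h/4$, each of the at most $2J$ crossings contributes at most $2x/\epsilon+1$ rounds, so $\tau(x)\le6Jx/\epsilon$. The inequality $Jx/\epsilon\le Tx^\beta$ holds at $x=\epsilon$ because $J\le S_\epsilon$, and at $x=h/4$ by~\eqref{eq:endpoint}. It holds in between because $x^{1-\beta}$ is monotone.

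If $h/4\le x<1/4$, then $\tau(x)\le\tau_0+x/\epsilon$ and $\tau_0\le Tx^\beta$. The inequality $x/\epsilon\le Tx^\beta$ holds at $x=h/4$ by~\eqref{eq:endpoint}, and at $x=1$ because $\epsilon\ge1/T$. So it also holds in between, and the family lies in the class.
\end{proof}

\section{Illustration}\label{sec:example}

We compare the guarantees on two arms whose means often meet but seldom cross. Let $\epsilon=T^{-1/2}$, and set
\[
\mu_1(t)=\tfrac12,\qquad \mu_2(t)=\tfrac12\pm\tfrac14|\sin(\epsilon t)|,
\]
where the sign is reversed at about $S=T^{1/3}$ evenly spaced zeros of the sine. This environment is slowly varying with $\kappa=1/2$, and $\tau(h)=O(Th)$ for $h\ge\epsilon$. It has order $T^{1/3}$ significant phases of comparable length. It also has order $T^{1/2}$ near-ties, and resolving one of them costs order $\epsilon^{-1/3}$. Up to logarithmic factors, the guarantees are as follows.

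\begin{center}
\begin{tabular}{lcc}
\hline
Guarantee & Drift must be known & Regret bound\\
\hline
LM-DSEE and SW-UCB\#~\cite{WS} & yes & $T^{7/8}$\\
Variation budget~\cite{CLLW,WL} & no & $T^{5/6}$\\
Detectable gaps~\cite{KG} & yes & $T^{2/3}$\\
Switches or significant shifts~\cite{AGL,SK,Zhang} & no & $T^{2/3}$\\
AFT (Theorem~\ref{thm:main}) & no & $T^{11/18}$\\
\hline
\end{tabular}
\end{center}

By Theorem~\ref{thm:lower}, the exponent $11/18$ cannot be improved over $\mathcal C(T^{-1/2},0,T^{1/3},1)$. More generally, for $\beta=1$ and $N\epsilon^2T\le S\le\epsilon T$, equation~\eqref{eq:closed} becomes
\[
\Phi_1=(N^2\epsilon ST^2)^{1/3}.
\]
This is below the switch-based rate $\sqrt{NST}$ by the factor $(S/(N\epsilon^2T))^{1/6}$. It is below the drift-based rate $T(N\epsilon)^{2/3}$ by the factor $(\epsilon T/S)^{1/3}$.

\section{Conclusions and Future Directions}\label{sec:conclusions}

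Slow drift and infrequent switches together permit a smaller regret than either permits alone. AFT attains the combined rate without tuning, also in the presence of breakpoints. Under a margin condition, the rate is optimal up to logarithmic factors and an additive $\sqrt{NT}$.

Several questions remain. We have not optimized the constants or the logarithmic factors, and they are too large to indicate practical performance. The gap profile records only the two best arms, and a bound that counts the near-optimal arms, as in~\cite{Sli}, could improve the dependence on $N$ in particular environments. Finally, since the audit accepts any learner, it may remove prior knowledge from algorithms for other models of non-stationarity.

\end{document}
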